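\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\usepackage[total={6.4in,8.6in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf Margin-Free Efficient Value Inference with Square-Root Regret for Online Contextual Matrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Players who learn a contextual zero-sum game want to play near equilibrium and to know what the game is worth. Xiang, Wang and Cai (2026) gave a $\sqrt T$-consistent estimator of this value. Their theorem requires a unique equilibrium at every context, a uniform margin and a nonsingular context covariance, and it gives no confidence interval. We remove all three conditions and obtain the limit distribution. For every linear contextual matrix game with bounded mean payoffs and nondegenerate sub-Gaussian noise, and for every context distribution, our studentized doubly robust estimator is asymptotically standard normal. When equilibria are unique or the noise is homoskedastic, its variance attains a lower bound that we prove for adaptive designs in the Gaussian model. We also construct an interval whose asymptotic coverage is uniform over all games and whose length is asymptotically that of the Wald interval whenever equilibria are unique. The same run has expected Nash-gap regret $O(\sqrt{dT})$ for fixed action sets, where $d$ is the context dimension. This has no logarithmic factor, is minimax optimal in $d$ and $T$, and improves their $\widetilde O_p(T^{3/4})$ bound.
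\end{abstract}

\section{Introduction}

Two firms that compete for a stream of customers face a slightly different game with each arrival. For one customer a discount is clearly best, for another both firms should randomize, and for a third two prices are almost tied. A firm deciding whether to stay in this market needs its average equilibrium payoff, with an error bar. It must obtain both from data collected while it is still learning to play.

\citet{xiang} formalized this problem as an \emph{online contextual matrix game}. Their Theorems 7 and 15 show that a doubly robust estimator of the optimal policy value $V^*$ has error $O_p(T^{-1/2})$. Their Theorems 8 and 16 bound the cumulative Nash gap by $\widetilde O_p(T^{3/4})$. They leave confidence intervals for $V^*$ as an open direction. Their value theorem assumes uniqueness and a margin that is uniform over contexts. This already excludes the game $\operatorname{diag}(\zeta,1)$ with $\zeta$ uniform on $[-1,1]$, whose equilibrium passes from pure to mixed at $\zeta=0$.

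Work on learning in games gives better regret but no inference. Optimistic self-play attains $\widetilde O(\sqrt T)$ in tabular and linear Markov games \citep{bai,xie}. Without contexts, \citet{hait} obtain a gap of $\widetilde O(t^{-1/2})$ in every round, and \citet{zhang} makes the dependence on the number of actions optimal up to logarithms. \citet{abe} prove an instance-dependent $O(\sqrt T)$ bound for a single matrix with a unique equilibrium.

Work on inference for optimal values mostly concerns one decision maker. \citet{shen} treat contextual bandits under a margin condition, and \citet{whitehouse} study policy improvement in adaptive experiments. \citet{luedtke} allow ties, with i.i.d.\ data and a rate condition on the learned rule. Gaussian limits are also known for a single estimated linear program \citep{liu,voronin}, and for averages of conditional linear programs under margin conditions \citep{benmichael,khandamiryan}. These results do not cover a continuum of games with arbitrarily many near-ties, sampled by players who must keep their regret small. This leaves the question: \textit{can the value of every contextual game be inferred without giving up the optimal order of regret?}

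\textbf{Contributions.} We show that it can, with a new algorithm called \textbf{BarrierTrim}. First, we prove a central limit theorem for the value with no uniqueness, margin or eigenvalue condition (Theorem~\ref{thm:clt}, our main result). We also prove a finite-sample $T^{-1/2}$ error bound whose constant depends only on the dimensions (Theorem~\ref{thm:root}).

Second, we identify the efficient variance and attain it (Theorem~\ref{thm:eff}). We give an interval that is valid uniformly over all games and loses nothing asymptotically under uniqueness (Theorem~\ref{thm:ci}). The normal approximation itself cannot be uniform for any $\sqrt T$-consistent method (Proposition~\ref{prop:imp}).

Third, we show that the same algorithm has regret of the exact minimax order $\sqrt{dT}$ for fixed action sets (Theorem~\ref{thm:regret}). The absence of a logarithm is what makes the first result possible. Without a margin, our bound on the bias is smaller than our bound on the gap only by a factor that may vanish arbitrarily slowly.

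Section~\ref{sec:frame} sets up the model, Section~\ref{sec:method} describes the method, Section~\ref{sec:theory} states the results and Section~\ref{sec:conc} concludes. The supplementary material contains further discussion and all proofs.

\section{Framework}\label{sec:frame}

\textbf{Notation and Preliminaries.} The row player has $m\ge2$ actions and minimizes. The column player has $k\ge2$ actions and maximizes. Contexts lie in $\mathbb R^d$. Put
\[
K=m+k,\qquad L=\log(2mk),\qquad \Lambda=(K^3mkdL)^{1/2}.
\]
A strategy pair $w=(x,y)\in\Delta_m\times\Delta_k$ has coordinates $w_a$, $a\in[K]$. For a set $I$ of rows, $x_I$ is $x$ with the other coordinates set to zero, and $x(I)=\sum_{i\in I}x_i$. For a matrix $A$, let $\val(A)$ be its minimax value, $A^+$ its Moore--Penrose inverse, and
\[
\Gap_A(w)=\max_j(A^\top x)_j-\min_i(Ay)_i,\qquad
\|A\|_w^2=\sum_{i,j}x_iy_jA_{ij}^2 .
\]
The letter $C$ denotes an absolute constant and $C_p$ a constant depending only on $p$. Both may change from line to line.

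\smallskip\noindent\textbf{Online contextual zero-sum matrix games.} We use the model of \citet{xiang}. In round $t$ a context $z_t\sim\mathcal P_z$ is drawn independently of the history $\mathcal H_{t-1}$. The players choose $w_t=(x_t,y_t)$ and draw $i_t\sim x_t$ and $j_t\sim y_t$ independently. Both observe $(i_t,j_t)$ and
\[
r_t=M(z_t)_{i_tj_t}+e_t,\qquad M(z)_{ij}=z^\top\beta^{ij}.
\]
With $v(z)=\val(M(z))$, the optimal policy value and the regret are
\[
V^*=\E\,v(z),\qquad \Reg(T)=\sum_{t=1}^T\Gap_{M(z_t)}(w_t).
\]
Games without contexts are the case $d=1$, $z\equiv1$.

\begin{assumption}[Boundedness]\label{ass:model}
Almost surely $|M(z)_{ij}|\le1$ for all $i,j$. The law of $e_t$ given $(\mathcal H_{t-1},z_t,i_t,j_t)$ is a fixed function of $(z_t,i_t,j_t)$, and under it $\E e^{\lambda e_t}\le e^{\lambda^2/2}$ for all real $\lambda$.
\end{assumption}

This assumption is in force throughout. It holds after rescaling whenever upper bounds on the mean payoffs and the noise level are known. We write $\sigma^2_{ij}(z)\le1$ for the conditional noise variance. An \emph{instance} consists of $\mathcal P_z$, the coefficients and the noise laws.

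\smallskip\noindent\textbf{Condition number of a game.} An equilibrium $w^*$ of a matrix $A$ with value $v$ has a slack vector $g^*\ge0$, with row coordinates $(Ay^*)_i-v$ and column coordinates $v-(A^\top x^*)_j$. It satisfies $w_a^*g_a^*=0$ for all $a$. Every matrix has a \emph{strictly complementary} equilibrium, meaning one with $w^*_a+g^*_a>0$ for all $a$ \citep{goldman}. Let $I^*,J^*$ be its supports and $N=(A_{ij}-v)_{i\in I^*,j\in J^*}$. Define
\begin{equation}\label{eq:H}
H(A)=\inf\ \max\Big\{1,\ \max_a\frac1{w^*_a+g^*_a},\ \sum_{i,j}|N^+_{ji}|\Big\},
\end{equation}
where the infimum is over strictly complementary equilibria. The function $H$ is semialgebraic, hence Borel, and it is \emph{finite for every matrix}. Consequently, in every instance,
\begin{equation}\label{eq:tail}
\pi(\bar H):=\P\{H(M(z))>\bar H\}\to0\qquad\text{as }\bar H\to\infty .
\end{equation}
This automatic property takes the place of a margin condition.

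\section{Proposed Method: BarrierTrim}\label{sec:method}

Epoch $\ell=1,2,\dots$ consists of the $n_\ell=2^{\ell-1}$ rounds $n_\ell\le t<2n_\ell$. The policy is a fixed function of the context during each epoch.

\smallskip\noindent\textbf{Payoff matrix estimates.} Let $\mathcal T_\ell^{ij}$ be the rounds of epoch $\ell$ in which $(i,j)$ is played. For a query context $z$, set
\[
U=zz^\top+\sum_{t\in\mathcal T_\ell^{ij}}z_tz_t^\top,\qquad
h^{ij}_\ell(z)=z^\top U^+z,\qquad
\widetilde M_\ell(z)_{ij}=\operatorname{clip}_{[-1,1]}\Big(z^\top U^+\sum_{t\in\mathcal T_\ell^{ij}}z_tr_t\Big).
\]
This is the predictor of \citet{vovk} and \citet{azoury}, with no ridge term. The matrix $S_\ell(z)$ with entries $\{Lh_\ell^{ij}(z)\}^{1/2}$ records its uncertainty.

\smallskip\noindent\textbf{Behavior policy.} For a matrix $B$ and $\eta>0$, let $\mathcal W(B,\eta)$ be the unique saddle point of
\[
x^\top By-\eta\sum_i\log x_i+\eta\sum_j\log y_j .
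\]
It has positive coordinates and lies on the central path of the game's linear program. Playing this point over doubling epochs is due to \citet{hait}, who build on \citet{simchi}.

Our change is that each context has its own regularization level, which is lowered only when the data support the step. Let $a_\ell=\Lambda/(K\sqrt{n_\ell})$. Start from $\widehat M^{(1)}(z)=0$ and $\eta^{(1)}(z)=a_1$. In epoch $\ell$, play $w^{(\ell)}=\mathcal W(\widehat M^{(\ell)},\eta^{(\ell)})$, where the argument $z$ is suppressed. At the end of the epoch, form the proposal
\[
\eta'=\max\{\eta^{(\ell)}/2,\ a_{\ell+1}\},\qquad w'=\mathcal W(\widetilde M_\ell,\eta'),
\]
and update by
\begin{equation}\label{eq:update}
(\widehat M^{(\ell+1)},\eta^{(\ell+1)})=
\begin{cases}
(\widetilde M_\ell,\eta')&\text{if }\|S_\ell\|_{w'}^2\le K\eta'^2\quad\text{(accept)},\\
(\widehat M^{(\ell)},\eta^{(\ell)})&\text{otherwise}\quad\text{(reject)}.
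\end{cases}
\end{equation}
By induction $\eta^{(\ell)}\ge a_\ell$, so $\eta'\le\eta^{(\ell)}$. For $t$ in epoch $\ell$, we write $\widehat M_t,\eta_t,w_t$ for $\widehat M^{(\ell)},\eta^{(\ell)},w^{(\ell)}$ evaluated at $z_t$.

\smallskip\noindent\textbf{Doubly robust value estimator.} The barrier puts mass on bad actions, which would bias the value at order $T^{-1/2}$. We therefore evaluate a trimmed pair. Given $(w,\eta)$, let
\begin{equation}\label{eq:trim}
\begin{gathered}
\theta=\min\Big\{\sqrt{\eta/K},\ \frac1{2K}\Big\},\qquad I=\{i:x_i\ge\theta\},\qquad J=\{j:y_j\ge\theta\},\\
\bar x=x_I/x(I),\qquad \bar y=y_J/y(J).
\end{gathered}
\end{equation}
Reading the optimal support off a central path is a classical interior-point idea \citep{mehrotra}. We insert the trimmed pair into the doubly robust score of \citet{xiang}:
\begin{equation}\label{eq:score}
\Gamma_t=\bar x_t^\top\widehat M_t\bar y_t+\omega_t\big(r_t-[\widehat M_t]_{i_tj_t}\big),\qquad
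\omega_t=\frac{\bar x_{t,i_t}\bar y_{t,j_t}}{x_{t,i_t}y_{t,j_t}} .
\end{equation}
The plain estimator is $\bar V_T=T^{-1}\sum_{t\le T}\Gamma_t$.

With several equilibria, the variance of the scores need not converge. We stabilize it by inverse standard deviation weights, as in \citet{luedtke} and \citet{zjm}. Let $T_\ell\ge1$ count the rounds of epoch $\ell$ up to time $T$, and let $\bar\Gamma_\ell$ be their mean score. Put $\widehat\varsigma_\ell^2=T_\ell^{-1}\{1+\sum_t(\Gamma_t-\bar\Gamma_\ell)^2\}$, summing over those rounds, and
\begin{equation}\label{eq:V}
\widehat s_T=\frac{T}{\sum_\ell T_\ell/\widehat\varsigma_\ell},\qquad
\widehat V_T=\frac{\widehat s_T}{T}\sum_\ell\frac{T_\ell\bar\Gamma_\ell}{\widehat\varsigma_\ell},\qquad
W_T=\max_\ell\frac1{\widehat\varsigma_\ell}.
\end{equation}

\begin{algorithm}[ht]
\caption{BarrierTrim}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Observe $z_t$ and run the recursion \eqref{eq:update} at $z=z_t$ through the completed epochs.
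\State Draw $(i_t,j_t)$ from $w_t=\mathcal W(\widehat M_t,\eta_t)$ and observe $r_t$.
\State Trim $w_t$ by \eqref{eq:trim}, compute $\Gamma_t$ by \eqref{eq:score} and update \eqref{eq:V}.
\EndFor
\end{algorithmic}
\end{algorithm}

Round $t$ solves at most $1+\log_2t$ convex--concave problems. The players need neither the horizon nor shared randomness.

\section{Theoretical Results}\label{sec:theory}

We first control the payoff estimates and the bias of the trimmed pair. We then turn to the value estimator and finish with regret. Proofs are in Section~\ref{app:proofs}.

\subsection{Results for the Estimated Strategies}

Let $\chi_t=\|\widehat M_t-M(z_t)\|_{w_t}^2/(K\eta_t^2)$ be the normalized estimation error.

\begin{theorem}[\textbf{Moment bound of payoff estimator}]\label{thm:mom}
For every $p\in[0,2)$, every instance and every $t\ge1$,
\[
\E\big[(K\eta_t)^p(1+\chi_t)^6\big]\le C_p\,(\Lambda/\sqrt t)^p .
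\]
\end{theorem}

In particular, the errors rescaled by $\sqrt t$ are uniformly integrable. The next result is deterministic.

\begin{theorem}[\textbf{Bias of trimmed strategies}]\label{thm:bias}
Let $M\in[-1,1]^{m\times k}$ and $w=\mathcal W(B,\eta)$, and put $G=K\eta+\|B-M\|_w^2/\eta$. The trimmed pair \eqref{eq:trim} satisfies
\[
|\bar x^\top M\bar y-\val(M)|\le18\,G\,\min\big\{1,\ KH(M)^3G^2/\eta\big\}.
\]
\end{theorem}

When $G$ is of order $\eta$, the bias is $O(\eta)$ uniformly over games. It is $O(\eta^2)$ for each fixed game, however many equilibria that game has.

\subsection{Results for the Value Estimator}

Put $b_t=\bar x_t^\top M(z_t)\bar y_t-v(z_t)$ and $\psi_t=v(z_t)-V^*+e_t$. For a fixed $q\in(0,1)$, define
\[
\mathcal R_T(\bar H,p)=\Lambda\big\{p^{1/3}+(K^2\bar H^3\Lambda/\sqrt T)^q\big\}.
\]

\begin{theorem}[\textbf{Uniform $\sqrt T$-consistency of value estimator}]\label{thm:root}
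In every instance, $\E|\bar V_T-V^*|\le C\Lambda/\sqrt T$ for all $T$. Moreover, for all $\bar H\ge1$,
\begin{gather}
\frac1{\sqrt T}\sum_{t\le T}\E|b_t|\le C_q\,\mathcal R_T(\bar H,\pi(\bar H)),\label{eq:biassum}\\
\E\Big|\sqrt T(\bar V_T-V^*)-\frac1{\sqrt T}\sum_{t\le T}\psi_t\Big|\le C_q\,\mathcal R_T(\bar H,\pi(\bar H))+C(\Lambda/\sqrt T)^{1/4}.\label{eq:expand}
\end{gather}
\end{theorem}

By \eqref{eq:tail}, the choice $\bar H=\log T$ makes both right sides vanish in every fixed instance. The estimator then behaves as if $v(z_t)+e_t$ were observed in each round. To studentize it, we need the noise to be nondegenerate.

\begin{assumption}[Nondegenerate noise]\label{ass:noise}
For some $\sigma_0>0$, almost surely $\sigma_{ij}^2(z)\ge\sigma_0^2$ for all $i,j$.
\end{assumption}

The next condition is used only to identify the limiting variance. It holds if $M(z)$ almost surely has a unique equilibrium. It also holds if the noise variance does not depend on the actions.

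\begin{assumption}[Identified variance]\label{ass:var}
For almost every $z$, the sum $\sum_{i,j}x_iy_j\sigma_{ij}^2(z)$ takes the same value $\tau^2(z)$ at all equilibria of $M(z)$.
\end{assumption}

\begin{theorem}[\textbf{Asymptotic normality of value estimator}]\label{thm:clt}
Suppose Assumption~\ref{ass:noise} holds.
\begin{enumerate}
\item[(i)] In every fixed instance, $\widehat s_T=O_p(1)$ and
\[
\sqrt T\,(\widehat V_T-V^*)/\widehat s_T\stackrel{D}{\to}\mathcal N(0,1).
\]
\item[(ii)] The same holds along any sequence of instances with a common $\sigma_0$, where $m,k,d$ may grow, if $\mathcal R_T(\bar H_T,\pi(\bar H_T))\to0$ for some $\bar H_T\ge1$.
\item[(iii)] In a fixed instance satisfying Assumption~\ref{ass:var},
\[
\sqrt T(\widehat V_T-V^*)=\frac1{\sqrt T}\sum_{t\le T}\psi_t+o_p(1),\qquad
\widehat s_T^2\stackrel p\to s_*^2:=\Var v(z)+\E\,\tau^2(z).
\]
\end{enumerate}
\end{theorem}

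Part (i) shows that the Wald interval $\widehat V_T\pm\Phi^{-1}(1-\alpha/2)\widehat s_T/\sqrt T$ has limiting coverage $1-\alpha$ in every instance. When $m$, $k$ and $H(M(z))$ are bounded, part (ii) allows $d=O(T^a)$ for any $a<1/2$, by taking $q$ close to one.

We next show that $s_*^2$ cannot be reduced. Consider an instance in which the first coordinate of $z$ equals one, $\sup_{z,i,j}|M(z)_{ij}|<1$, and the noise is $\mathcal N(0,\sigma_{ij}^2)$ with $0<\sigma_{ij}\le1$. For $\vartheta\in\mathbb R$, add $\vartheta\sigma_{ij}^2/\sqrt T$ to the intercept of $\beta^{ij}$, and multiply $\mathcal P_z$ by the density $1+\vartheta\{v(z)-V^*\}/\sqrt T$. For large $T$ this is again an instance. Denote its expectation by $\E_\vartheta$ and its value by $V^*_{T,\vartheta}$.

\begin{theorem}[\textbf{Efficiency bound}]\label{thm:eff}
In this setting, suppose Assumption~\ref{ass:var} holds. Take any algorithm with $\E_0\Reg(T)=o(T)$, any estimator $\widetilde V_T$, and any bounded, continuous, nondecreasing $f\ge0$. With $Z\sim\mathcal N(0,1)$,
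\[
\sup_{F\subset\mathbb R\text{ finite}}\ \liminf_{T\to\infty}\ \max_{\vartheta\in F}\ \E_\vartheta f\big(\sqrt T|\widetilde V_T-V^*_{T,\vartheta}|\big)\ \ge\ \E f(s_*|Z|).
\]
If all $\sigma_{ij}$ are equal, this holds for every algorithm, whatever its regret. BarrierTrim attains equality with both $\bar V_T$ and $\widehat V_T$.
\end{theorem}

Thus, with homoskedastic noise, an experimenter who ignores regret cannot lower this bound. See \citet{armstrong} for related bounds over adaptive treatment assignments.

Theorem~\ref{thm:clt}(i) is pointwise in the instance. To obtain uniform coverage, we estimate how often the game is badly conditioned and widen the interval accordingly, in the spirit of \citet{berger}. For $T\ge3$, call round $t$ \emph{flagged} if some matrix $A$ satisfies
\[
\|A-\widehat M_t\|_{w_t}^2\le K\eta_t^2\log T\qquad\text{and}\qquad H(A)>\log T .
\]
Let $\widehat\pi_T$ be the fraction of flagged rounds plus $1/\log T$. Take $q=1/2$ and $\varrho(p)=C_{1/2}\mathcal R_T(\log T,p)$, with the constant from \eqref{eq:biassum}. For $\alpha\in(0,1)$, define
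\[
\alpha(p)=\min\{\alpha/2,\sqrt{\varrho(p)}\},\qquad
c_T(p)=\Phi^{-1}\Big(1-\frac{\alpha-\alpha(p)}2\Big)+W_T\frac{\varrho(p)}{\alpha(p)},
\]
and let $\mathrm{CI}_T=\widehat V_T\pm c_T(\widehat\pi_T)\widehat s_T/\sqrt T$.

\begin{theorem}[\textbf{Uniformly valid confidence interval}]\label{thm:ci}
Fix $\sigma_0>0$. With the infimum taken over all instances satisfying Assumption~\ref{ass:noise},
\[
\liminf_{T\to\infty}\ \inf\ \P(V^*\in\mathrm{CI}_T)\ge1-\alpha .
\]
For fixed $m,k,d$, the length $|\mathrm{CI}_T|$ is $O_p(T^{-1/2})$ uniformly over these instances. In each fixed instance where $M(z)$ almost surely has a unique equilibrium,
$\sqrt T\,|\mathrm{CI}_T|\stackrel p\to2s_*\Phi^{-1}(1-\alpha/2)$.
\end{theorem}

\subsection{Results for Regret}

\begin{theorem}[\textbf{Regret bound}]\label{thm:regret}
In every instance and for all $t$ and $T$,
\[
\E\Gap_{M(z_t)}(w_t)\le C\Lambda/\sqrt t,\qquad \E\Reg(T)\le C\sqrt{K^3mkL}\,\sqrt{dT}.
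\]
Conversely, for $T\ge d$, every algorithm has $\E\Reg(T)\ge\sqrt{dT}/8$ in some instance.
\end{theorem}

The lower bound is a standard testing argument, included to show that the orders match. We do not claim optimality in $m$ and $k$. Without contexts, the bounds of \citet{hait} and \citet{zhang} are better in those parameters and carry logarithmic factors in $t$.

\section{Conclusion}\label{sec:conc}

The value of a linear contextual zero-sum game admits Wald inference without uniqueness, margin or eigenvalue conditions, along a run whose regret is optimal in $d$ and $T$. The results are theoretical, and we have not optimized constants. In particular, the interval of Theorem~\ref{thm:ci} may be conservative in small samples, and we give no efficient method for computing its flags. Two questions remain open here: the optimal dependence on the numbers of actions, and the shortest uniformly valid interval when equilibria are not unique.

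\newpage
\appendix
\noindent In this supplementary material, Section~\ref{app:dis} discusses a limitation and an extension. Section~\ref{app:proofs} proves the theorems, using the lemmas of Section~\ref{app:aux}.

\section{Discussion}\label{app:dis}

\subsection{Impossibility of Uniform Normality}

Some restriction on the sequence in Theorem~\ref{thm:clt}(ii) is needed by every $\sqrt T$-consistent method, because a centered normal limit implies asymptotic median unbiasedness. The following adapts an argument of \citet{hirano} to adaptive sampling.

\begin{proposition}\label{prop:imp}
For $\vartheta\in\mathbb R^2$, let $\P_\vartheta$ refer to the $2\times2$ game $M_{ij}=\vartheta_i/\sqrt T$ with $\mathcal N(0,1)$ noise. No algorithm and estimator satisfy both $\sqrt T\,\widetilde V_T=O_p(1)$ under $\P_0$ and $\P_\vartheta(\widetilde V_T\le V^*)\to1/2$ for all $\vartheta$.
\end{proposition}

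\begin{proof}
Suppose both hold. Here $\sqrt TV^*=\min(\vartheta_1,\vartheta_2)$. Fix $c>0$ and let $\mathcal A=\{\sqrt T\,\widetilde V_T\le c\}$. With $Y=T^{-1/2}\sum_{t:i_t=2}r_t$ and $\nu=\#\{t:i_t=2\}/T\le1$,
\[
f_T(u):=\P_{(c,u)}(\mathcal A)=\E_{(c,0)}\big[1_{\mathcal A}\,e^{uY-u^2\nu/2}\big].
\]
The right side is entire in $u$. Its modulus is at most $e^{(\operatorname{Im}u)^2/2}$, because the likelihood ratio at $\operatorname{Re}u$ has mean one. For real $u\ge c$ we have $f_T(u)\to1/2$. Vitali's theorem extends this limit to all $u$, including $u=-c$.

We also have $\P_{(c,-c)}(\sqrt T\,\widetilde V_T\le-c)\to1/2$. Hence the event $\{-c<\sqrt T\,\widetilde V_T\le c\}$ has $\P_{(c,-c)}$-probability tending to zero. The ratio $d\P_0/d\P_{(c,-c)}$ has second moment $e^{c^2}$, so by Cauchy--Schwarz its $\P_0$-probability also tends to zero. As $c$ is arbitrary, this contradicts tightness.
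\end{proof}

\subsection{Extension to Infinite-Dimensional Features}

Our upper bounds use linearity only through Lemma~\ref{lem:pred}. Suppose $z$ and the $\beta^{ij}$ lie in the unit ball of a separable Hilbert space, and let $\Sigma=\E zz^\top$. Add the identity to $U$ and, for a given horizon $T$, run the algorithm with any
\[
d\ge\max\big\{1,\ \tr[\Sigma(\Sigma+\mathrm{Id}/T)^{-1}]\big\}.
\]
The bias of the predictor gains the term $-z^\top U^{-1}\beta^{ij}$, which is at most $\sqrt h$ in absolute value. So Lemma~\ref{lem:pred}(ii) holds with other constants.

The leverages of a group with Gram operator $Q$ now sum to $\tr[Q(\mathrm{Id}+Q)^{-1}]$. This function of $Q$ is increasing and concave, so its mean is at most $d$ whenever $n_\ell+1\le T$. Thus Lemma~\ref{lem:pred}(i) holds for every epoch completed before round $T$.

It follows that Theorem~\ref{thm:root}, Theorem~\ref{thm:clt}(ii), the coverage in Theorem~\ref{thm:ci} and the upper bounds in Theorem~\ref{thm:regret} carry over. For example, if the $n$th eigenvalue of $\Sigma$ is $O(n^{-a})$ with $a>2$, one can take $d=O(T^{1/a})$. The Wald interval is then valid whenever $H(M(z))$ is bounded.

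\section{Proof of Theoretical Results}\label{app:proofs}

Throughout, put
\[
\gamma_t=K\eta_t,\qquad \delta_t=\|\widehat M_t-M(z_t)\|_{w_t},\qquad G_t=K\eta_t+\delta_t^2/\eta_t=\gamma_t(1+\chi_t).
\]

\subsection{Moment Bound of Payoff Estimator (Theorem~\ref{thm:mom})}

\begin{proof}
Evaluate all functions at a context $z\sim\mathcal P_z$ independent of the data. Put
\[
u_\ell=\frac{\eta^{(\ell)}}{a_\ell}\ge1,\qquad
\chi^{(\ell)}=\frac{\|\widehat M^{(\ell)}-M\|^2_{w^{(\ell)}}}{K(\eta^{(\ell)})^2},\qquad
Y_\ell=\frac{\sqrt K\,\|S_\ell\|_{w^{(\ell)}}}{a_\ell}.
\]
For $t$ in epoch $\ell$, the pair $(\eta_t,\chi_t)$ has the law of $(a_\ell u_\ell,\chi^{(\ell)})$, and $Ka_\ell\le\sqrt2\Lambda/\sqrt t$. It therefore suffices to bound $\E[u_\ell^p(1+\chi^{(\ell)})^6]$.

Choose $\kappa\in(0,1/2)$ and $p'\ge1$, depending only on $p$, with $p+6\kappa<p'<2(1-\kappa)$. With $\xi_s$ from Lemma~\ref{lem:pred} and $\xi_0=1$, define
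\[
X_\ell=\max_{0\le s\le\ell}2^{-\kappa(\ell-s-1)/2}\,\xi_s^2 .
\]
Then $X_\ell\ge\xi_\ell^2\ge1$. Bounding the maximum by a geometric sum shows that each moment of $X_\ell$ is bounded, uniformly in $\ell$ and in the instance.

\textbf{Step 1: the retained estimate is accurate.} Let $s<\ell$ be the last epoch whose proposal was accepted at $z$, with $s=0$ if there is none. The acceptance test gives $\chi^{(\ell)}\le\xi_s^2$. For $s=0$ this follows instead from $\|M\|_w^2\le1\le Ka_1^2$. Moreover $\eta^{(\ell)}=\eta^{(s+1)}\ge a_{s+1}$, so $u_\ell\ge2^{(\ell-s-1)/2}$. Hence
\begin{equation}\label{eq:chi}
\chi^{(\ell)}\le X_\ell u_\ell^\kappa .
\end{equation}

\textbf{Step 2: rejection implies that $u_\ell$ is small.} Write $w=w^{(\ell)}$ and $\eta=\eta^{(\ell)}$. The triangle inequality gives
\[
\|\widehat M^{(\ell)}-\widetilde M_\ell\|_w^2\le2K\eta^2\chi^{(\ell)}+2\xi_\ell^2\|S_\ell\|_w^2 .
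\]
On rejection, $\|S_\ell\|_{w'}>\sqrt K\eta'\ge\sqrt K\eta/2$. Apply Lemma~\ref{lem:bar}(ii), divide by $\sqrt K\eta$, and use $\|S_\ell\|_w/\eta=Y_\ell/(\sqrt Ku_\ell)$. This yields
\[
\frac12<\Big(2+2\chi^{(\ell)}+\frac{2\xi_\ell^2Y_\ell^2}{K^2u_\ell^2}\Big)\frac{Y_\ell}{u_\ell}.
\]
If $Y_\ell\le u_\ell$, the bracket is at most $6X_\ell u_\ell^\kappa$ by \eqref{eq:chi}, so $u_\ell^{1-\kappa}\le12X_\ell Y_\ell$. If $Y_\ell>u_\ell$, the same inequality holds trivially.

\textbf{Step 3: contraction.} Acceptance gives $u_{\ell+1}=\max\{u_\ell/\sqrt2,1\}$, and rejection gives $u_{\ell+1}=\sqrt2u_\ell$. In both cases
\[
u_{\ell+1}\le u_\ell/\sqrt2+1+\sqrt2\,(12X_\ell Y_\ell)^{1/(1-\kappa)} .
\]
Lemma~\ref{lem:pred}(i) gives $\E Y_\ell^2\le1$. Since $p'/(1-\kappa)<2$, H\"older's inequality bounds the $L^{p'}$ norm of the last term by $C_p$. Starting from $u_1=1$, Minkowski's inequality gives $\sup_\ell\E u_\ell^{p'}\le C_p$.

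Finally, \eqref{eq:chi} gives $u_\ell^p(1+\chi^{(\ell)})^6\le64X_\ell^6u_\ell^{p+6\kappa}$. Since $p+6\kappa<p'$, H\"older's inequality completes the proof.
\end{proof}

\subsection{Bias of Trimmed Strategies (Theorem~\ref{thm:bias})}

\begin{proof}
Let $A=M-\val(M)\mathbf 1\mathbf 1^\top$, which has value zero and entries in $[-2,2]$. By \eqref{eq:trim},
\begin{equation}\label{eq:mass}
x(I^c)+y(J^c)\le K\theta=\min\{\sqrt{K\eta},\,1/2\},\qquad\text{so}\qquad x(I)y(J)\ge1/2 .
\end{equation}
The quantity to be bounded is $b=\bar x^\top A\bar y$, and $|b|\le2|x_I^\top Ay_J|$.

\textbf{Step 1: first-order bound.} Lemma~\ref{lem:bar}(i) gives $\Gap_A(w)\le G$. Since $\val(A)=0$,
\begin{equation}\label{eq:onesided}
(Ay)_i\ge-G\quad\text{and}\quad(A^\top x)_j\le G\qquad\text{for all }i,j.
\end{equation}
Thus $|x^\top Ay|\le G$, and $-G\le x_{I^c}^\top Ay=x^\top Ay-x_I^\top Ay\le2G$. Similarly $|x^\top Ay_{J^c}|\le2G$. By \eqref{eq:mass}, $|x_{I^c}^\top Ay_{J^c}|\le2x(I^c)y(J^c)\le K\eta/2\le G/2$. The identity
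\[
x_I^\top Ay_J=x^\top Ay-x_{I^c}^\top Ay-x^\top Ay_{J^c}+x_{I^c}^\top Ay_{J^c}
\]
now gives $|b|\le11G$.

\textbf{Step 2: recovering the supports.} Fix a strictly complementary equilibrium $w^*$, and let $H$ be the corresponding maximum in \eqref{eq:H}. It suffices to prove the theorem with this $H$ and then take the infimum. Lemma~\ref{lem:bar}(i) with $w'=w^*$ reads
\[
\sum_aw_ag_a^*+\frac\eta2\sum_a\frac{w_a^*}{w_a}\le G .
\]
All terms are nonnegative, so
\begin{equation}\label{eq:sep}
\sum_{a:\,w_a^*=0}w_a\le HG,\qquad w_a\ge\frac{\eta}{2HG}\quad\text{whenever }w_a^*>0 .
\end{equation}

Suppose first that $HG\ge\theta$. Then $KH^2G^2/\eta\ge1$. This is immediate if $\theta=\sqrt{\eta/K}$. If $\theta=1/(2K)$, then $G\ge K\eta$ gives $KH^2G^2/\eta\ge K^2HG\ge1$. In either case Step 1 proves the theorem.

Suppose from now on that $HG<\theta$. Since $\theta^2\le\eta/K$, we have $\eta/(2HG)>\eta/(2\theta)\ge\theta$. So \eqref{eq:sep} shows that $I=I^*$ and $J=J^*$.

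\textbf{Step 3: second-order bound.} We have $\sum_ix_i^*(Ay)_i\le0$, because $x^*$ is optimal. With \eqref{eq:onesided}, this gives $x_i^*(Ay)_i\le G$ for every $i$. Hence $|(Ay)_i|\le HG$ for $i\in I^*$.

Regard $x_I$ and $y_J$ as vectors indexed by $I^*$ and $J^*$. For $i\in I^*$,
\[
|(Ny_J)_i|\le|(Ay)_i|+2y(J^c)\le3HG .
\]
Symmetrically, $|(N^\top x_I)_j|\le3HG$ for $j\in J^*$. Since $N=NN^+N$,
\[
|x_I^\top Ny_J|=\big|(N^\top x_I)^\top N^+(Ny_J)\big|\le9H^3G^2 .
\]
Therefore $|b|\le18H^3G^2\le18G\cdot KH^3G^2/\eta$. Together with Step 1, this proves the theorem.
\end{proof}

\subsection{Uniform $\sqrt T$-consistency of Value Estimator (Theorem~\ref{thm:root})}

\begin{proof}
With $E_t=\widehat M_t-M(z_t)$, we have
\begin{equation}\label{eq:decomp}
\Gamma_t-V^*=\psi_t+b_t+D_t,\qquad
D_t=(\omega_t-1)e_t+\bar x_t^\top E_t\bar y_t-\omega_t[E_t]_{i_tj_t}.
\end{equation}
Condition on $(\mathcal H_{t-1},z_t)$ and put $\nu=x_t(I)y_t(J)\ge1/2$. The weight $\omega_t$ equals $1/\nu$ with probability $\nu$ and is zero otherwise. Thus $D_t$ has conditional mean zero and conditional variance at most $(1/\nu-1)+4\delta_t^2$.

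By \eqref{eq:mass}, $1/\nu-1\le\min\{1,2\sqrt{G_t}\}$. Also $\delta_t\le\min\{2,G_t/2\}$, which gives $\delta_t^2\le\min\{4,2\sqrt{G_t}\}$. Theorem~\ref{thm:mom} yields $\E G_t\le C\Lambda/\sqrt t$, so
\begin{equation}\label{eq:D}
\E D_t^2\le C\min\{1,(\Lambda/\sqrt t)^{1/2}\}.
\end{equation}
Both $\psi_t$ and $D_t$ are martingale differences with bounded variance, and $|b_t|\le18G_t$ by Theorem~\ref{thm:bias}. Averaging \eqref{eq:decomp} proves the first claim.

Theorem~\ref{thm:bias} and the inequality $\min\{1,u\}\le u^q$ give
\[
|b_t|\le18\gamma_t(1+\chi_t)^3\Big[(K^2\bar H^3\gamma_t)^q+1\{H(M(z_t))>\bar H\}\Big].
\]
Apply Theorem~\ref{thm:mom} with $p=1+q$ to the first term. For the second, use H\"older's inequality with exponents $3/2$ and $3$, and Theorem~\ref{thm:mom} with $p=3/2$. We obtain
\[
\E|b_t|\le C_q\frac{\Lambda}{\sqrt t}\Big[(K^2\bar H^3\Lambda/\sqrt t)^q+\pi(\bar H)^{1/3}\Big].
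\]
Summing over $t$ proves \eqref{eq:biassum}, since $q<1$. By \eqref{eq:D}, $\E|T^{-1/2}\sum_tD_t|\le C(\Lambda/\sqrt T)^{1/4}$, and \eqref{eq:expand} follows.
\end{proof}

\subsection{Asymptotic Normality of Value Estimator (Theorem~\ref{thm:clt})}

\begin{proof}
Part (ii) follows from Lemma~\ref{lem:stud} and \eqref{eq:biassum}, which give $W_T\Xi_T=o_p(1)$. Part (i) is the case $\bar H_T=\log T$, by \eqref{eq:tail}.

For (iii), use the notation of Lemma~\ref{lem:stud} and let $\ell$ be the epoch of $t$. Since $|b_t|\le2$ and $\E|b_t|\to0$, the bound \eqref{eq:D} gives $b_t+D_t\to0$ in $L^2$. Hence $\Gamma_t-\mu_\ell-\psi_t\to0$ in $L^2$.

By Lemma~\ref{lem:bar}(i), $\E\Gap_{M(z_t)}(w_t)\le\E G_t\to0$. Lemma~\ref{lem:var} then gives $\E[\psi_t^2\mid\mathcal H_{t-1}]\to s_*^2$ in $L^1$. Therefore $\varsigma_\ell^2\to s_*^2$ in $L^1$. Together with \eqref{eq:sd}, this yields
\[
\Big|\frac1{\widehat s_T}-\frac1{s_*}\Big|\le\frac{W_T}{s_*^2}\cdot\frac1T\sum_\ell T_\ell\,|\widehat\varsigma_\ell^2-s_*^2|\stackrel p\to0 .
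\]
Finally, since $\varsigma_\ell\ge\sigma_0$, the martingale differences $(\Gamma_t-\mu_\ell)/\varsigma_\ell-\psi_t/s_*$ tend to zero in $L^2$. So $Z_T=T^{-1/2}\sum_t\psi_t/s_*+o_p(1)$, and Lemma~\ref{lem:stud} gives the expansion.
\end{proof}

\subsection{Efficiency Bound (Theorem~\ref{thm:eff})}

\begin{proof}
\textbf{Step 1: local asymptotic normality.} The action probabilities cancel from the likelihood ratio. Under $\vartheta=0$, its logarithm is
\[
\sum_{t\le T}\log\Big(1+\frac{\vartheta\{v(z_t)-V^*\}}{\sqrt T}\Big)+\frac{\vartheta}{\sqrt T}\sum_{t\le T}e_t-\frac{\vartheta^2}{2T}\sum_{t\le T}\sigma^2_{i_tj_t}.
\]
By Lemma~\ref{lem:var} and sublinear regret, $T^{-1}\sum_t\E[\sigma^2_{i_tj_t}\mid\mathcal H_{t-1}]\to\E\tau^2(z)$ in $L^1$. The average $T^{-1}\sum_t\sigma^2_{i_tj_t}$ has the same limit, since the two differ by an average of bounded martingale differences. If all $\sigma_{ij}$ are equal, both limits hold for any algorithm.

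A Taylor expansion and the martingale central limit theorem show that the log likelihood ratio equals
\[
\vartheta\Psi_T-\vartheta^2s_*^2/2+o_p(1),\qquad
\Psi_T=T^{-1/2}\sum_{t\le T}\psi_t\stackrel D\to\mathcal N(0,s_*^2).
\]

\textbf{Step 2: derivative of the value.} We use the argument of \citet{mills}. Let $Q=(\sigma_{ij}^2)$. Let $w^*$ and $w^\epsilon$ be equilibria of $M(z)$ and $M(z)+\epsilon Q$. The saddle-point inequalities give
\[
\epsilon\,(x^\epsilon)^\top Qy^*\le\val(M(z)+\epsilon Q)-v(z)\le\epsilon\,(x^*)^\top Qy^\epsilon .
\]
As $\epsilon\to0$, all limit points of $(x^\epsilon,y^*)$ and $(x^*,y^\epsilon)$ are equilibria of $M(z)$. By Assumption~\ref{ass:var}, the middle term is $\epsilon\tau^2(z)+o(\epsilon)$. It is also at most $|\epsilon|$ in absolute value. Dominated convergence gives
\[
\sqrt T(V^*_{T,\vartheta}-V^*)\to\vartheta\{\Var v(z)+\E\tau^2(z)\}=\vartheta s_*^2 .
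\]

\textbf{Step 3: conclusion.} We use the local asymptotic minimax theorem \citep[Theorem 3.11.5]{vw}. For a locally asymptotically normal family with information $\mathcal I$ and a parameter with local derivative $\dot V$, it bounds the left side of the claimed inequality below by $\E f(|\dot VZ|/\sqrt{\mathcal I})$. Here $\dot V=\mathcal I=s_*^2$, which proves the inequality.

For BarrierTrim, both estimators equal $V^*+\Psi_T/\sqrt T+o_p(T^{-1/2})$ under $\vartheta=0$, by Theorems~\ref{thm:root} and~\ref{thm:clt}(iii). By Le Cam's third lemma, under $\vartheta$ their rescaled deviations from $V^*$ converge to $\mathcal N(\vartheta s_*^2,s_*^2)$. Step 2 then gives equality.
\end{proof}

\subsection{Uniformly Valid Confidence Interval (Theorem~\ref{thm:ci})}

\begin{proof}
\textbf{Step 1: coverage.} Take any sequence of instances and put $p_T=\pi(\log T)$. If $H(M(z_t))>\log T$, then either round $t$ is flagged or $\chi_t>\log T$.

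By Theorem~\ref{thm:mom}, $\P(\chi_t>\log T)\le C(\log T)^{-6}$. By Markov's inequality, with probability tending to one, the fraction of rounds with $\chi_t>\log T$ is at most $1/(2\log T)$. By Chebyshev's inequality, with probability tending to one, the fraction with $H(M(z_t))>\log T$ is at least $p_T-1/(2\log T)$. Hence $\P(\widehat\pi_T\ge p_T)\to1$.

The function $c_T$ is nondecreasing, so it suffices to prove coverage with $c_T(p_T)$. Lemma~\ref{lem:stud} bounds the probability of noncoverage by
\[
\alpha-\alpha(p_T)+\P\{\Xi_T>\varrho(p_T)/\alpha(p_T)\}+o(1).
\]
By \eqref{eq:biassum}, $\E\Xi_T\le\varrho(p_T)$. Markov's inequality shows that the display is at most $\alpha+o(1)$.

For fixed dimensions, $\widehat\pi_T\le2$ makes $\varrho(\widehat\pi_T)$ bounded. The bound on the length then follows from $W_T=O_p(1)$ and $\widehat s_T=O_p(1)$.

\textbf{Step 2: length under uniqueness.} By Theorem~\ref{thm:clt}(iii), it suffices to show $\widehat\pi_T\stackrel p\to0$. Theorem~\ref{thm:mom} shows that the event
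\[
\mathcal E_t=\{\chi_t\le\log T,\ K\eta_t\le T^{-1/8}\}
\]
has probability tending to one, uniformly over $\sqrt T<t\le T$.

On $\mathcal E_t$, write $M=M(z_t)$. By \eqref{eq:sep}, each action in the equilibrium support has probability at least $1/\{2KH(M)(1+\log T)\}$. By \eqref{eq:kkt} and $|[\widehat M_t]_{ij}|\le1$, every action has probability at least $\eta_t/3$.

Any $A$ with $\|A-\widehat M_t\|_{w_t}^2\le K\eta_t^2\log T$ satisfies $\|A-M\|_{w_t}^2\le4K\eta_t^2\log T$. So whenever $i\in I^*$ or $j\in J^*$,
\[
(A_{ij}-M_{ij})^2\le24KH(M)\,T^{-1/8}(1+\log T)^2 .
\]
By Lemma~\ref{lem:local}, there is a finite $T_0(M)$ such that, for $T\ge T_0(M)$, round $t$ is not flagged on $\mathcal E_t$. The least such $T_0$ is Borel in $M$, because for each $T$ the conditions involved are semialgebraic. Since $\P\{T_0(M(z))>T\}\to0$, the expected fraction of flagged rounds tends to zero.
\end{proof}

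\subsection{Regret Bound (Theorem~\ref{thm:regret})}

\begin{proof}
Lemma~\ref{lem:bar}(i) gives $\Gap_{M(z_t)}(w_t)\le G_t$. Theorem~\ref{thm:mom} with $p=1$ bounds $\E G_t$, and summing over $t$ bounds the regret.

For the lower bound, let $z$ be uniform on the standard basis of $\mathbb R^d$, and let the noise be $\mathcal N(0,1)$. Put $\epsilon=\frac12\sqrt{d/T}$. For $\vartheta\in\{\pm1\}^d$, take $\beta^{ij}=\epsilon\vartheta\,1\{i=1\}$. At the $a$th context, the gap is $\epsilon x_1$ if $\vartheta_a=1$ and $\epsilon(1-x_1)$ if $\vartheta_a=-1$.

Flipping $\vartheta_a$ changes the law of the history by Kullback--Leibler divergence at most $2\epsilon^2T/d=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two expected gaps at that context therefore sum to at least $\epsilon/2$ in each round. Averaging over $a$ and $\vartheta$ gives expected regret at least $T\epsilon/4=\sqrt{dT}/8$.
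\end{proof}

\section{Auxiliary Results}\label{app:aux}

Part (ii) of the first lemma is a form of the multiplicative stability used by \citet{hait}.

\begin{lemma}[Barrier inequality]\label{lem:bar}
Let $w=\mathcal W(B,\eta)$. Let $A$ be any matrix, and put $\delta=\|B-A\|_w$ and $G=K\eta+\delta^2/\eta$.
\begin{enumerate}
\item[(i)] Every strategy pair $w'$ satisfies $x^\top Ay'-x'^\top Ay+\frac\eta2\sum_aw_a'/w_a\le G$. In particular, $\Gap_A(w)\le G$.
\item[(ii)] If $w'=\mathcal W(A,\eta')$ with $\eta'\le\eta$, then $\|S\|_{w'}\le(2K+\delta^2/\eta^2)\|S\|_w$ for every matrix $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
At the saddle point, $(By)_i-\eta/x_i$ does not depend on $i$, and $(B^\top x)_j+\eta/y_j$ does not depend on $j$. Averaging against $x$ and $y$ identifies the two constants:
\begin{equation}\label{eq:kkt}
(By)_i-\frac\eta{x_i}=x^\top By-m\eta,\qquad (B^\top x)_j+\frac\eta{y_j}=x^\top By+k\eta .
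\end{equation}
For $E=B-A$, Cauchy--Schwarz gives $|(Ey)_i|\le\delta/\sqrt{x_i}\le\eta/(2x_i)+\delta^2/(2\eta)$. The same bound holds for $|(E^\top x)_j|$, with $y_j$ in place of $x_i$. Subtracting the identities \eqref{eq:kkt} therefore gives
\[
(A^\top x)_j-(Ay)_i+\frac\eta2\Big(\frac1{x_i}+\frac1{y_j}\Big)\le G .
\]
Averaging with weights $x_i'y_j'$ proves (i).

For (ii), apply (i) to $w'$ with $B=A$. This gives $x'^\top Ay-x^\top Ay'\le K\eta'$. Adding it to (i) shows that $\frac12\sum_aw_a'/w_a\le2K+\delta^2/\eta^2$. By the arithmetic--geometric mean inequality, $x_i'y_j'\le(2K+\delta^2/\eta^2)^2x_iy_j$ for all $i,j$.
\end{proof}

The exchangeability argument in the next lemma is that of \citet{forster}.

\begin{lemma}[Prediction error]\label{lem:pred}
Let $z\sim\mathcal P_z$ be independent of the data. With $0/0=0$, put
\[
\xi_\ell=\max\Big\{1,\ \max_{i,j}\frac{|\widetilde M_\ell(z)_{ij}-M(z)_{ij}|}{S_\ell(z)_{ij}}\Big\}.
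\]
Then \textnormal{(i)} $\E\|S_\ell(z)\|^2_{w^{(\ell)}(z)}\le a_\ell^2/K$, and \textnormal{(ii)} $\E\xi_\ell^r\le C_r$ for every $r\ge1$.
\end{lemma}

\begin{proof}
Condition on the earlier epochs. The tuples $(z_t,i_t,j_t,e_t)$ of epoch $\ell$ are then i.i.d.

(i) Draw actions $(i,j)$ at $z$ from $w^{(\ell)}(z)$, and add $(z,i,j)$ to the $n_\ell$ triples of the epoch. Group the resulting i.i.d.\ triples by action pair. Then $h_\ell^{ij}(z)$ is the leverage of $z$ within its group. The leverages of a group sum to the rank of its Gram matrix, so all leverages sum to at most $mkd$. By exchangeability, $\E h_\ell^{ij}(z)\le mkd/(n_\ell+1)$. Multiplying by $L$ proves (i).

(ii) Fix $(i,j)$, and put $h=h_\ell^{ij}(z)$ and $c_t=z^\top U^+z_t$ for $t\in\mathcal T_\ell^{ij}$. Since $z$ lies in the range of $U$,
\[
\sum_tc_tz_t^\top=z^\top U^+(U-zz^\top)=(1-h)z^\top,\qquad \sum_tc_t^2=h-h^2 .
\]
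In particular $0\le h\le1$. Before clipping, the prediction error is $-hM(z)_{ij}+\sum_tc_te_t$. Clipping does not increase its absolute value.

Given $z$ and all contexts and actions of the epoch, the $e_t$ are independent and $1$-sub-Gaussian. So the error is at most $\sqrt h\,(1+|\zeta_{ij}|)$ for a conditionally $1$-sub-Gaussian variable $\zeta_{ij}$. A union bound and $L\ge1$ give $\P(\xi_\ell>1+\sqrt{2+2u})\le e^{-u}$ for all $u\ge0$.
\end{proof}

\begin{lemma}[Studentization]\label{lem:stud}
For $t$ in epoch $\ell$, let $\mu_\ell$ and $\varsigma_\ell^2$ be the mean and variance of $\Gamma_t$ given the earlier epochs. Put
\[
Z_T=\frac1{\sqrt T}\sum_\ell\frac{T_\ell(\bar\Gamma_\ell-\mu_\ell)}{\varsigma_\ell},\qquad
\Xi_T=\frac1{\sqrt T}\sum_\ell T_\ell|\mu_\ell-V^*| .
\]
Then $\E\Xi_T\le T^{-1/2}\sum_{t\le T}\E|b_t|$. Along any sequence of instances satisfying Assumption~\ref{ass:noise} with a common $\sigma_0$, we have $Z_T\stackrel D\to\mathcal N(0,1)$, $W_T=O_p(1)$, $\widehat s_T=O_p(1)$, and
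\[
\big|\sqrt T(\widehat V_T-V^*)/\widehat s_T-Z_T\big|\le W_T\Xi_T+o_p(1).
\]
\end{lemma}

\begin{proof}
Given the earlier epochs, the scores of an epoch are i.i.d. By \eqref{eq:decomp}, $\mu_\ell-V^*=\E[b_t\mid\mathcal H_{t-1}]$, which proves the first claim.

Since $\omega_t\le2$, we have $|\Gamma_t|\le5+2|e_t|$, so the conditional fourth moments are at most $C$. Since $\omega_t$ has conditional mean one, $\varsigma_\ell^2\ge\E[\omega_t^2e_t^2\mid\mathcal H_{t-1}]\ge\sigma_0^2$. Thus $\sqrt TZ_T$ is a sum of $T$ martingale differences with conditional variance one and bounded fourth moments. The martingale central limit theorem for arrays \citep[Section 3.2]{hall} gives $Z_T\stackrel D\to\mathcal N(0,1)$.

The identity $\widehat\varsigma_\ell^2=T_\ell^{-1}+T_\ell^{-1}\sum_t(\Gamma_t-\mu_\ell)^2-(\bar\Gamma_\ell-\mu_\ell)^2$ and the fourth moment bound give
\begin{equation}\label{eq:sd}
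\E(\widehat\varsigma_\ell^2-\varsigma_\ell^2)^2\le C/T_\ell .
\end{equation}
For $c\ge2/\sigma_0$, the event $\widehat\varsigma_\ell<1/c$ requires both $T_\ell>c^2$ and $|\widehat\varsigma_\ell^2-\varsigma_\ell^2|\ge\sigma_0^2/2$. Apart from the last, the $T_\ell$ are distinct powers of two. Chebyshev's inequality and a union bound therefore give $\P(W_T>c)\le C/(\sigma_0^4c^2)$. Also, $\widehat s_T\le T^{-1}\sum_\ell T_\ell\widehat\varsigma_\ell$, which has bounded mean.

Finally, $\sqrt T(\widehat V_T-V^*)/\widehat s_T=T^{-1/2}\sum_\ell T_\ell(\bar\Gamma_\ell-V^*)/\widehat\varsigma_\ell$. This differs from $Z_T$ by at most
\[
W_T\Xi_T+\frac{W_T}{\sigma_0^2\sqrt T}\sum_\ell|\widehat\varsigma_\ell^2-\varsigma_\ell^2|\;T_\ell|\bar\Gamma_\ell-\mu_\ell| .
\]
By \eqref{eq:sd} and Cauchy--Schwarz, each summand has mean at most $C$. There are at most $1+\log_2T$ summands, so the second term is $o_p(1)$.
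\end{proof}

\begin{lemma}[Variance near equilibrium]\label{lem:var}
Under Assumption~\ref{ass:var}, there is a function $\Omega$ with $\Omega(\epsilon)\to0$ as $\epsilon\downarrow0$ such that, for every random pair $w$ defined jointly with $z\sim\mathcal P_z$ and every $\epsilon>0$,
\[
\E\Big|\sum_{i,j}x_iy_j\sigma_{ij}^2(z)-\tau^2(z)\Big|\le\Omega(\epsilon)+\epsilon^{-1}\E\Gap_{M(z)}(w).
\]
\end{lemma}

\begin{proof}
Let $\Omega(z,\epsilon)\le1$ be the supremum of the absolute difference over pairs whose gap in $M(z)$ is at most $\epsilon$. By compactness, it decreases to zero for almost every $z$. So $\Omega(\epsilon)=\E\,\Omega(z,\epsilon)\to0$. The difference never exceeds one, and Markov's inequality bounds the probability that the gap exceeds $\epsilon$.
\end{proof}

\begin{lemma}[Local boundedness of the condition number]\label{lem:local}
Suppose $M$ has a unique equilibrium, with supports $I^*,J^*$. There is $\epsilon>0$ such that $H$ is bounded on the set of matrices $A$ with $|A_{ij}-M_{ij}|\le\epsilon$ whenever $i\in I^*$ or $j\in J^*$.
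\end{lemma}

\begin{proof}
The unique equilibrium $w^*$ is strictly complementary. Let $A_*$ be the $I^*\times J^*$ block of $A$, and put
\[
\mathsf B(A)=\begin{pmatrix}A_*&-\mathbf 1\\-\mathbf 1^\top&0\end{pmatrix}.
\]
Suppose $\mathsf B(M)(u,c)=0$, that is, $M_*u=c\mathbf 1$ and $\mathbf 1^\top u=0$. Multiplying by $x^*$ gives $c=\val(M)\mathbf 1^\top u=0$. By strict complementarity, $y^*+\lambda u$ is then optimal for small $\lambda$, so $u=0$. The same argument applies to the transpose. Hence $\mathsf B(M)$ is square and invertible.

For $A_*$ near $M_*$, solve $\mathsf B(A)(y,v)=(0,-1)$ and $\mathsf B(A)^\top(x,v')=(0,-1)$. The solutions are continuous in $A_*$, and $v=v'=x^\top A_*y$. Extend $x$ and $y$ by zeros. Their slacks involve only entries with $i\in I^*$ or $j\in J^*$. So for small $\epsilon$ they form a strictly complementary equilibrium of $A$, whose positive probabilities and positive slacks stay bounded away from zero.

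It remains to bound $N^+$ for $N=A_*-v\mathbf 1\mathbf 1^\top$. We have $Ny=0$. If $Nu=0$, then $u'=u-(\mathbf 1^\top u)y$ satisfies $\mathsf B(A)(u',0)=0$, so $u'=0$. The kernel of $N$ is therefore one-dimensional. The Moore--Penrose inverse is continuous on matrices of constant rank, so $N^+$ is bounded for small $\epsilon$.
\end{proof}

\end{document}
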